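# Unsupervised Cross-Domain Mapping with Deep Networks in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks can learn to translate between two domains without seeing any matched pair. The theory of this phenomenon gives conditions under which the correct mapping is unique, but, to our knowledge, no efficient method for finding it when it is a deep network.

We give such a method. The two domains are the images of one unknown latent distribution under two unknown Leaky ReLU networks of bounded depth and non-decreasing width. The hidden weight matrices are arbitrary matrices of bounded norm, subject to a Gaussian perturbation of any fixed relative size. The latent distribution is nonparametric, and its coordinates may be dependent. It must be regular and, since a symmetry would make the task impossible, asymmetric. From $n$ unpaired samples of each domain, our algorithm finds both depths and returns a mapping with risk $\tilde O(\mathrm{poly}(d)/n)$ in time $\tilde O(\mathrm{poly}(d)\,n)$, where $d$ is the latent dimension.

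We also prove an exact form of the Simplicity Hypothesis. Almost every invertible Leaky ReLU network is the unique minimal-depth mapping between its input and output distributions, up to affine symmetries of the input.

## 1 Introduction

In unsupervised cross-domain mapping, a learner receives independent samples from a distribution $D_A$ and from its image $D_B=y\circ D_A$, and has to recover the function $y$. Many functions carry $D_A$ to $D_B$. Nevertheless, methods such as CycleGAN (Zhu et al., 2017) and UNIT (Liu et al., 2017) often find the intended one.

Galanti, Benaim and Wolf (2021), following Galanti et al. (2018), explain this by the Simplicity Hypothesis: the intended mapping is the shallowest network that matches the distributions. Their risk bound contains the diameter of the set of well-fitting networks, which is estimated by adversarial training, and an approximation term that depends on $y$. Neither is proved to be small. The question behind their work therefore remains. Can a deep mapping, together with its depth, be learned efficiently from unpaired data?

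Later work has concentrated on uniqueness. It holds given auxiliary labels (Shrestha and Fu, 2024), a sparse Jacobian and one matched pair (Shrestha et al., 2026), or a shared metric without symmetries (Syrota et al., 2026). Piecewise affine generators are identifiable under Gaussian mixture priors (Kivva et al., 2022; see also Wu, 2026). Goldwasser et al. (2023) bound the sample complexity of translating random languages, without a bound on computation. For linear mappings, moment methods are available (Gulrajani and Hashimoto, 2022).

Even learning one generator from its outputs is difficult. Efficient algorithms are known for a single layer (Wu et al., 2019; Lei et al., 2020) and for smoothed polynomial maps (Chen et al., 2023), both with Gaussian inputs. They are also known for deep models with sparse structure (Arora et al., 2014; Allen-Zhu and Li, 2023). Chen et al. (2022) prove a superpolynomial statistical query lower bound for ReLU generators with one hidden layer, and ask whether smoothing the weights can avoid it. With labels, the algorithm of Daniely et al. (2023) for random networks of constant depth takes time $d^{\mathrm{poly}(1/\epsilon)}$. Moreover, a Gaussian latent distribution is unsuitable for cross-domain mapping, because its rotation invariance makes the alignment ambiguous.

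Our starting point is that a Leaky ReLU compresses one half of its input, so the density of its output jumps at zero. For a unit of the last hidden layer, this jump lies on a hyperplane of the observed space. The jumps of earlier units are bent by the layers that follow. We locate the flat jumps in polynomial time, undo the last layer, and repeat until no jump remains. The two domains then differ by a rotation.

## 2 Contributions

1. Thm. 1 gives a polynomial-time algorithm for unsupervised mapping between domains generated by dense networks of any fixed depth. The risk is of order $1/n$ up to logarithms, with no diameter or approximation term.
2. Thm. 2 shows that one such network can be inverted from its outputs alone, up to an affine change of the latent variable. The latent distribution is neither known nor sampled. The algorithm's stopping rule selects the correct depth.
3. Thm. 3 proves the Simplicity Hypothesis at zero discrepancy, for almost every invertible Leaky ReLU network and simultaneously for all sources with a positive continuous density.

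Several ingredients come from earlier work. Layerwise reconstruction appears in Arora et al. (2014). Conditioning a Gaussian contraction of a tensor on a rare event is used by Ma et al. (2016). Bounds on moment polynomials under a Poincaré inequality appear in Kothari and Steinhardt (2017) and Liu and Li (2022). Averaging a Fourier transform over directions goes back to Kaufman (1968). The final linear alignment uses the fourth-moment matrix of Cardoso (1989). The new work lies in finding, verifying and accurately locating the jumps when the distribution entering the layer is unknown.

## 3 Background

### 3.1 Terminology and Notations

We write $f\circ D$ for the law of $f(x)$ when $x\sim D$. The risk is $R_D[h,y]=\mathbb E_{x\sim D}|h(x)-y(x)|^2$. Here $|\cdot|$ is the Euclidean norm of a vector or tensor, and $\|\cdot\|_{\rm op}$ will be the operator norm. For a random variable, $\|f\|_q$ is the $L^q$ norm and $\|f\|=\|f\|_2$. A random vector is *isotropic* if it has mean zero and identity covariance. The orthogonal projection onto $V$ is $\Pi_V$.

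The activation is $\sigma(t)=\max(t,at)$, applied coordinatewise. We fix $a\in(0,1)$, $K\ge2$ and $\rho>0$. The positive constants $c,C$ depend only on these three numbers and may change from line to line. We assume that $d$ exceeds such a constant. Running times count real arithmetic operations, with eigendecompositions at polynomial cost.

### 3.2 Standard Tools

Besides the inequalities of Hoeffding, Weyl and Davis–Kahan, we use the following facts.

**(T1)** If $\operatorname{Var}f\le K\,\mathbb E|\nabla f|^2$ for all locally Lipschitz $f$, then every 1-Lipschitz $f$ satisfies $\mathbb P(|f-\mathbb Ef|>t)\le Ce^{-ct}$ (Gromov and Milman, 1983). For the standard Gaussian the bound is $2e^{-t^2/2}$.

**(T2)** If $W$ is an $m\times m$ matrix with independent Gaussian entries of variance $\tau^2$ and arbitrary means, then $\mathbb P(\|W^{-1}\|_{\rm op}\ge t)\le2.35\sqrt m/(\tau t)$ (Sankar et al., 2006).

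**(T3)** Let $T_j$ be $m_1\times m_2$ matrices such that $\sum T_jT_j^\top$ and $\sum T_j^\top T_j$ have operator norm at most $\nu$. For independent standard Gaussians $\omega_j$, we have $\mathbb E\|\sum\omega_jT_j\|_{\rm op}\le\sqrt{2\nu\log(m_1+m_2)}$ (Tropp, 2015, Thm. 4.1.1).

**(T4)** For every $\epsilon>0$, each compactly supported continuous function on $\mathbb R$ is a limit of polynomials in the norm $\sup_te^{-\epsilon|t|}|f(t)|$ (see Lubinsky, 2007).

## 4 Problem Setup

We use the shared latent space model of Liu et al. (2017) and Galanti et al. (2018). There is a distribution $D_Z$ on $\mathbb R^d$ and there are injective generators $g_A,g_B$ with

$$D_A=g_A\circ D_Z,\qquad D_B=g_B\circ D_Z,\qquad y=g_B\circ g_A^{-1}.$$

The learner receives independent sets $\mathcal S_A,\mathcal S_B$ of $n$ i.i.d. samples each. Every sample may be displaced adversarially by at most $n^{-1/2}$. The learner knows only $a,K,\rho$ and $d$.

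### 4.1 The Latent Distribution

**Definition 1.** $D_Z$ is *admissible* if it has a $C^2$ density $p$ such that:

1. $\operatorname{Var}f\le K\,\mathbb E|\nabla f|^2$ for all locally Lipschitz $f$;
2. $p\le K^d$;
3. $\int|\partial_ip|\le d^K$ and $\int|\partial_i\partial_jp|\le d^K$ for all $i,j$.

For example, every density $e^{-V}$ with $V\in C^2$ and $K^{-1}I\preceq\nabla^2V\preceq KI$ is admissible. Neither log-concavity nor independence is required.

If an affine map preserves $D_Z$, composing $g_B$ with it changes $y$ without changing the data. Some asymmetry is therefore necessary, and we use a simple quantitative form.

**Definition 2.** Let $\bar z$ be an isotropic, invertible affine image of $z\sim D_Z$, and let $\gamma\in(0,1]$. Then $D_Z$ is *$\gamma$-asymmetric* if the $d$ eigenvalues of $\mathbb E[|\bar z|^2\bar z\bar z^\top]$ are $\gamma$-separated, and each unit eigenvector $w$ has $|\mathbb E\langle w,\bar z\rangle^3|\ge\gamma$.

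For a product distribution, this asks for separated kurtoses and nonzero skewnesses. The value of $\gamma$ may be inverse polynomial in $d$.

### 4.2 The Generators

**Definition 3.** Fix a depth $0\le k\le K$ and widths $d=d_0\le d_1\le\dots\le d_{k+1}\le Kd$. For $1\le l\le k$, fix any $\bar W_l\in\mathbb R^{d_l\times d_{l-1}}$ with $\|\bar W_l\|_{\rm op}\le K$ and any $b_l\in[-K,K]^{d_l}$. Set

$$W_l=\bar W_l+\frac{\rho}{\sqrt d}\,G_l,$$

where the $G_l$ have independent standard Gaussian entries. Let $W_{k+1}$ be any $d_{k+1}\times d_k$ matrix with singular values in $[d^{-K},d^K]$, and let $|b_{k+1}|\le d^K$. The *perturbed generator* is $g(z)=u^{k+1}$, where

$$s^0=z,\qquad u^l=W_l(s^{l-1}-\mathbb Es^{l-1})+b_l,\qquad s^l=\sigma(u^l).$$

The expectations are over $z\sim D_Z$. As in batch normalization, $b_l$ is the mean pre-activation. Bounding it prevents a unit from staying on one side of its kink.

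The choice $\bar W_l=0$ gives networks with random Gaussian weights. A small $\rho$ gives a small perturbation of an arbitrary network. Taking $g_A$ to be the identity, with $k=0$, gives the problem of learning a feedforward network $y$ from unpaired inputs and outputs.

## 5 Risk Bounds in Polynomial Time

### 5.1 Risk Bounds

**Theorem 1 (Cross-Domain Mapping).** *Let $D_Z$ be admissible and $\gamma$-asymmetric, let $g_A,g_B$ be perturbed generators, and let $n\ge(d/\gamma)^C$. With probability at least $1-C/d$, Alg. 2 runs in time $n(d\log n)^C$, finds the depths of both generators, and returns a network $h$ with*

$$R_{D_A}[h,y]\le\frac{(d\log n)^C}{\gamma^2\,n}.$$

The probability is over the perturbations, the samples and the algorithm's coins. The main step treats one domain at a time and needs no asymmetry.

**Theorem 2 (Inverting a Generator).** *Let $D_Z$ be admissible and let $g$ be a perturbed generator. Given $n\ge d^C$ samples of $g\circ D_Z$, with probability at least $1-C/d$, Alg. 1 runs in time $n(d\log n)^C$ and returns the depth of $g$ and two $d^C$-Lipschitz networks $\mathrm{Enc}$ and $\mathrm{Dec}$. For some isotropic, invertible affine image $v$ of $z$, and for every $z$,*

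$$|\mathrm{Enc}(g(z))-v|+|\mathrm{Dec}(v)-g(z)|\le\frac{(d\log n)^C}{\sqrt n}\,(1+|v|).$$

The proofs are in Appendix A.

### 5.2 Analyzing the Bound

The exponent of $n$ does not depend on the depth and cannot be improved. Already when $g_A$ is a translation and $p$ has finite Fisher information, estimating the translation costs a squared error of order $1/n$.

The exponent of $d$ depends on $a,K,\rho$, and hence on the bound on the depth. The proof makes it large. We make no claim for growing depth, for $\rho\to0$, or for generators that narrow. In particular, the hard instances of Chen et al. (2022) lie outside our model. Thm. 2 answers the analogue of their question for leaky units and non-decreasing widths.

## 6 The Algorithms

Let $v\in\mathbb R^m$ be isotropic. We identify an affine function $f=f_0+\langle w,v\rangle$ with the vector $(f_0,w)$, whose length is $\|f\|$. Let $\phi_r(t)=r^{-1}\max(1-|t|/r,0)$. Fix a smooth even function $\psi$, supported in $[-1,1]$, with

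$$\psi(0)=1,\qquad\int_0^1\psi(t)\,dt=\int_0^1t\,\psi(t)\,dt=0.$$

Let $\kappa_j$ be the $j$-th cumulant tensor of $v$. The algorithm uses empirical versions of three statistics:

$$\Theta_r(f)=\mathbb E[\phi_r(f+r)-\phi_r(f-r)],\qquad\Psi_r(f)=\mathbb E[\psi(f/r)\,(1,v)],$$

$$T(\omega):\ w\mapsto\big(\kappa_j(\omega,w,\cdot,\dots,\cdot)\big)_{3\le j\le J}.$$

The first measures the drop of the density of $f$ at zero. The second is the gradient of a smooth statistic of the same kind. The third is a linear map whose leading singular vectors supply starting points.

To *refine* a unit vector $f$ to accuracy $\Delta_*$, start from $\Delta=\Delta_0$. While $\Delta>\Delta_*$, replace $f$ by the normalization of $f-\eta\Psi_{\Delta^{2/5}}(f)$ and multiply $\Delta$ by $1-c_0$.

The constants $J,\Delta_0,\eta,c_0,c_1,\epsilon$, the level $\lambda=C\sqrt{\log d}$ and the scale $r_0=d^{-C}$ are fixed in the appendix.

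**Algorithm 1: Inverting a generator.** Repeat the following steps.

1. *Whiten.* Center the data, discard the principal directions of variance below $d^{-C}$, and rescale the others to unit variance.
2. *Guess.* Draw $d^C$ standard Gaussian vectors $\omega$. For each, let $V$ be the span of the right singular vectors of $T(\omega)$ with singular value above $2\epsilon\lambda$. If $\dim V\le C/\epsilon^2$, add a $(\Delta_0/2)$-net of the unit sphere of $\mathbb R\oplus V$ to a list.
3. *Test.* Refine each member of the list to accuracy $r_0^3$. Keep it if $\Theta_r(f)\ge2c_1$ for both $r=r_0$ and $r=d^{-1/4}$. If nothing is kept, stop.
4. *Locate.* Refine the survivors to accuracy $(d\log n)^C/\sqrt n$, with $C$ depending on the round. Keep a maximal $(1/d)$-separated subset $f_1,\dots,f_m$.
5. *Peel.* Replace each data point by $\sigma^{-1}(f_1,\dots,f_m)$.

The depth is the number of times Step 5 is performed. $\mathrm{Enc}$ is the composition of the maps applied to the data. $\mathrm{Dec}$ composes their inverses in reverse order, with pseudoinverses for Step 1.

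**Algorithm 2: Cross-domain mapping.**

1. Run Alg. 1 on $\mathcal S_A$ and on $\mathcal S_B$.
2. For each encoded sample set, compute the eigenvectors of the empirical mean of $|v|^2vv^\top$. Order them by eigenvalue, and orient each to have a positive third moment.
3. Let $\hat O$ carry the first basis to the second. Return $h=\mathrm{Dec}_B\circ\hat O\circ\mathrm{Enc}_A$.

## 7 Minimal Complexity and the Non-Unique Case

Let $\mathcal H_k$ be the class of maps $A_k\circ\sigma\circ\dots\circ\sigma\circ A_0$, where the $A_l$ are invertible affine maps of $\mathbb R^d$. These are the networks of Galanti et al. (2018), with biases.

**Theorem 3 (Simplicity Hypothesis).** *Let $d\ge2$ and $k\ge1$. For Lebesgue-almost every choice of parameters, $y\in\mathcal H_k$ has the following property. If $D_A$ has a positive continuous density, $j\le k$, and $h\in\mathcal H_j$ satisfies $h\circ D_A=y\circ D_A$, then $j=k$ and $h=y\circ L$ for an affine map $L$ that preserves $D_A$.*

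This theorem holds at every depth. To connect it with Thm. 1, suppose that $g_A$ is the identity, $p>0$, all widths equal $d$, and the biases are also drawn from densities. Then the mapping that Alg. 2 estimates is almost surely the unique one of minimal depth.

When $D_Z$ has symmetries, the natural set of targets is $\mathcal T=\{g_B\circ L\circ g_A^{-1}:L\text{ affine},\ L\circ D_Z=D_Z\}$. Thm. 2 still reduces the problem to finding an orthogonal matrix. If $D_Z$ is rotation invariant, any such matrix will do. In that case $h=\mathrm{Dec}_B\circ\mathrm{Enc}_A$ satisfies $\inf_{y\in\mathcal T}R_{D_A}[h,y]\le(d\log n)^C/n$.

## 8 Conclusions

In the model studied here, each domain reveals its own nonlinear layers. The second domain is needed only to determine one orthogonal matrix. This gives a polynomial-time learner, a rule for selecting the depth without labels, and a nearly parametric risk bound. It remains open whether the exponent of $d$ can be made independent of the depth, and whether adversarial training finds the same solution.

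## Appendix A: Proofs of the Main Results

### A.1 Useful Lemmas

**Lemma 1.** *With probability $1-O(d^{-2})$, the singular values of $W_1,\dots,W_k$ lie in $[d^{-3},C]$, and for $0\le l\le k$ and independent $z,z'\sim D_Z$,*

$$\mathbb E\big(|s^l(z)-s^l(z')|/\sqrt d\big)^{-d/2}\le C^d.$$

*Proof.* The Gaussian norm bound $\|W_l\|_{\rm op}\le C$ fails with probability at most $e^{-d}$. For the least singular value, apply (T2) to the top square block of $W_l$.

A vector $X\in\mathbb R^d$ with density at most $C^d$ has $\mathbb P(|X|\le t\sqrt d)\le(Ct)^d$, and so $\mathbb E(|X|/\sqrt d)^{-d/2}\le C^d$. This applies to $z-z'$, and to the first $d$ coordinates of $\sqrt d\,W_lw$ for any unit $w$. Since $|\sigma(u)-\sigma(u')|\ge a|u-u'|$, each layer multiplies the displayed quantity by at most $C^d$ in expectation. Apply Markov's inequality. ∎

Thus all hidden layers are $C$-Lipschitz in $z$. Until Sec. A.5, we fix a layer $l\ge1$ and condition on earlier layers that satisfy Lem. 1. We drop the layer index and write $m=d_l$, $x=s^{l-1}-\mathbb Es^{l-1}$ and

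$$u_i=\bar u_i+\rho\langle\xi_i,x\rangle/\sqrt d,$$

where $\xi_i$ is row $i$ of $G_l$.

A *tilt* is a probability measure $Q$ with $dQ/dD_Z\le\log^2d$. For independent $x,x'$ under a tilt, and each fixed $q>0$,

$$\mathbb E_Q(|x-x'|/\sqrt d)^{-q}+\mathbb E_Q(|x|/\sqrt d)^{-q}\le C_q,\tag{1}$$

$$\mathbb E_Q|x|^2\le Cd,\qquad\|\langle w,x\rangle\|_{L^2(Q)}\le C|w|\log d,\qquad\|\langle x,x'\rangle\|_{L^{40}(Q\otimes Q)}\le C\sqrt d\log d.\tag{2}$$

For (1), the factor $\log^4d$ is absorbed into $C^d$ in Lem. 1. Then use Jensen's inequality and $Q(|x|\le t)^2\le(Q\otimes Q)(|x-x'|\le2t)$. Eq. (2) follows from (T1), applied to $|x|$ and to $\langle w,x\rangle$.

**Lemma 2.** *Fix a tilt $Q$ and a subspace $\mathcal E\subset L^2(Q)$ of dimension at most $d^7$, both independent of $\xi_i$. With probability $1-O(d^{-4})$, for every $F\in\mathcal E$ the signed measure $B\mapsto\mathbb E_Q[F\,1_{u_i\in B}]$ has a density $\mu_F$ with $\|\mu_F\|_{C^2}\le C\|F\|_{L^2(Q)}$.*

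*Proof.* Let $N(t)=\|\Pi_{\mathcal E}e^{\mathrm itu_i}\|_{L^2(Q)}$. By Fourier inversion, it suffices to show that $\int(1+t^2)N(t)\,dt\le C$. Put $\tau=\rho^2t^2/d$. Averaging over $\xi_i$ shows that $\mathbb EN(t)^2$ is the trace of the integral operator with kernel

$$\Gamma=e^{-\tau|x-x'|^2/2}=e^{-\tau|x|^2/2}\,e^{-\tau|x'|^2/2}\sum_{j\ge0}\frac{(\tau\langle x,x'\rangle)^j}{j!},$$

compressed to $e^{\mathrm it\bar u_i}\mathcal E$. The trace of such a compression is at most $d^{7/2}$ times the Hilbert–Schmidt norm.

Let $t_0=d^{1/20}$. By (1), $\|\Gamma\|_{\rm HS}\le C_q|t|^{-q}$ for every fixed $q$. For large $q$, the integral over $|t|>t_0$ therefore has mean at most $d^{-4}$, and Markov's inequality applies.

For $|t|\le t_0$, split the series at $j=20$. The terms with $j<20$ form a positive semidefinite kernel. By (1), its trace is

$$\mathbb E_Q\Big[e^{-\tau|x|^2}\sum_{j<20}\frac{(\tau|x|^2)^j}{j!}\Big]\le C(1+|t|)^{-8}.$$

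The remainder is bounded pointwise by $|\tau\langle x,x'\rangle|^{20}$. By (2), its Hilbert–Schmidt norm is at most $(Cd^{-2/5}\log d)^{20}\le d^{-7}$. Hence $\mathbb EN(t)\le C(1+|t|)^{-4}+d^{-1}$, and the integral over $|t|\le t_0$ has mean at most $C$.

By (2), this integral is Lipschitz in $\xi_i$ with constant $Ct_0^4d^{-1/2}\log d\le d^{-1/4}$. Gaussian concentration completes the proof. ∎

**Lemma 3.** *Let $I$ be a set of units of the layer. Let $Q$ be a tilt independent of $(\xi_i)_{i\in I}$, with $\mathbb E_Q\bar u_i^2\le C$ for $i\in I$. With probability $1-O(d^{-2})$, each $u_i$ with $i\in I$ has $Q$-density at least $c$ at zero, and $\operatorname{Var}_Q(\sum_{i\in I}w_is_i)\ge c|w|^2$ for all $w\in\mathbb R^I$.*

*Proof.* Work in $L^2(Q)$. The operator $B_i=\mathbb E_{\xi_i}[s_i\otimes s_i]$ has trace at most $C$. Let $\mathcal E$ be spanned by $1$ and by all eigenvectors of the $B_i$ with eigenvalue at least $d^{-5}$. Then $\dim\mathcal E\le Cd^6$, and we apply Lem. 2 for each $i$.

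Put $s_i^\perp=s_i-\Pi_{\mathcal E}s_i$. For $i\ne j$,

$$\mathbb E\langle s_i^\perp,s_j^\perp\rangle^2=\mathbb E\langle B_is_j^\perp,s_j^\perp\rangle\le Cd^{-5}.$$

So, with probability $1-O(d^{-2})$, the off-diagonal part of the Gram matrix of the $s_i^\perp$ has Frobenius norm at most $d^{-1/2}$. Since $1\in\mathcal E$, it remains to prove that $\mu_1(0)\ge c$ and $\|s_i^\perp\|\ge c$.

With $Q$-probability at least $1/2$, we have $|\bar u_i|\le C$ and $c\le|x|^2/d\le C$. Therefore $\mathbb E_{\xi_i}\mathbb E_Q\phi_r(u_i)\ge c$, uniformly in $r\le1$. For constant $r$, both $\mathbb E_Q\phi_r(u_i)$ and $\|s_i\|$ are $O(d^{-1/2}\log d)$-Lipschitz in $\xi_i$, so they concentrate. Also $|\mathbb E_Q\phi_r(u_i)-\mu_1(0)|\le Cr$. A small constant $r$ now gives $\mu_1(0)\ge c$, and we have $\|s_i\|\le C$.

Choose a bounded $\chi$ supported in $[-1,1]$ with $\int\chi=\int t\chi=0$ and $\int\chi\sigma=1$. Taylor expansion of the densities from Lem. 2 gives

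$$\langle\chi(u_i/r),s_i\rangle=r^2\mu_1(0)+O(r^3),\qquad\langle\chi(u_i/r),\Pi_{\mathcal E}s_i\rangle=O(r^3).$$

Subtracting, with $r$ a small constant, yields $\|s_i^\perp\|\ge c$. ∎

Let $\mathcal L\subset L^2(D_Z)$ be the space of affine functions of $s$, and let $\mathcal L_i$ consist of those that do not involve $s_i$. From now on, $\mu_F$ refers to $Q=D_Z$ and to the unit $i$ under discussion.

**Lemma 4.** *With probability $1-O(1/d)$, the following hold for every $i$.*

*(a) $cI\preceq\operatorname{Cov}(s)\preceq CI$ and $c\le\|s_i\|\le C$. Moreover, $\|f\|_4\le C\|f\|$ on $\mathcal L$.*

*(b) For $f,f'\in\mathcal L_i$, we have $\|\mu_{ff'}\|_{C^2}\le C\|f\|\|f'\|$ and $\mu_{f^2}(0)\ge c\|f\|^2$.*

*Proof.* Part (a) follows from Lem. 3 and (T1). For the upper bound in (b), condition on the rows other than $\xi_i$, and apply Lem. 2 to the span of the products $ff'$.

For the lower bound, condition on $\xi_i$ instead. With probability $1-O(d^{-2})$, we have $\mu_1(0)\ge c$, and Lem. 2 holds for the span of $1$ and the $\bar u_j^2$. Put $r=1/\log d$ and $dQ\propto\phi_r(u_i)\,dD_Z$. Then $\mathbb E\phi_r(u_i)\ge c$, the measure $Q$ is a tilt, and $\mathbb E_Q\bar u_j^2\le C$. Apply Lem. 3 to $Q$ and the units $j\ne i$. Together with (a) and the upper bound in (b), this gives, for $f\in\mathcal L_i$,

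$$\|f\|_{L^2(Q)}\ge c\|f-\mathbb Ef\|,\qquad\|f\|_{L^2(Q)}\ge|\mathbb Ef|-C\|f-\mathbb Ef\|.$$

Hence $\mathbb E[\phi_r(u_i)f^2]\ge c\|f\|^2$. This quantity differs from $\mu_{f^2}(0)$ by at most $Cr\|f\|^2$. Take a union bound over $i$. ∎

### A.2 Refinement

Put $e_i=s_i/\|s_i\|$. For a product $F$ of two members of $\mathcal L_i$, let $\nu_F$ be the density of $B\mapsto\mathbb E[F\,1_{e_i\in B}]$. It obeys the $C^2$ bound of Lem. 4 on each half-line, and its drop at zero is

$$\nu_F(0^-)-\nu_F(0^+)=(a^{-1}-1)\,\|s_i\|\,\mu_F(0).\tag{3}$$

Let $v$ be an isotropic, invertible affine image of $s$. Then $(1,v)$ is an orthonormal basis of $\mathcal L$, so $\Psi_r(f)=\Pi_{\mathcal L}\psi(f/r)$.

**Lemma 5.** *There are constants $\eta,\Delta_0,c_0\in(0,1)$ with the following property. Suppose that $f,\zeta\in\mathcal L$ satisfy $\|f\|=1$, $\|f-e_i\|\le\Delta\le\Delta_0$ and $\|\zeta\|\le c_0\Delta$. Then, for $r=\Delta^{2/5}$, the normalization of $f-\eta\Psi_r(f)+\zeta$ is within $(1-c_0)\Delta$ of $e_i$.*

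*Proof.* By Lem. 4(a), each $f'\in\mathcal L$ can be written uniquely as $\alpha e_i+f'^\circ$ with $f'^\circ\in\mathcal L_i$, and $|\alpha|+\|f'^\circ\|\le C\|f'\|$. Define a symmetric operator $M$ by letting $\langle Mf',f''\rangle$ be the drop (3) for $F=f'^\circ f''^\circ$. Then $Me_i=0$. If $f'\perp e_i$, then $\|f'^\circ\|\ge\|f'\|$. So Lem. 4(b) gives $cI\preceq M\preceq CI$ on $e_i^\perp$.

Let $\delta=f-e_i$, and let $f'=\alpha e_i+f'^\circ$ be a unit vector. Taylor expansion on each side of zero, with the vanishing moments of $\psi$, gives

$$\mathbb E[\psi(e_i/r)f']=\int\psi(t/r)\big(\alpha t\,\nu_1(t)+\nu_{f'^\circ}(t)\big)\,dt=O(r^3).$$

The integrals of $\psi'$ over the negative and positive half-lines are $1$ and $-1$, and $|e_i|\le r$ wherever $\psi'(e_i/r)\neq0$. Hence

$$r^{-1}\mathbb E[\psi'(e_i/r)\,\delta f']=\langle M\delta,f'\rangle+O(r\Delta).$$

The second-order remainder in the expansion of $\psi((e_i+\delta)/r)$ contributes at most $Cr^{-2}\|\delta\|_4^2\le Cr^{-2}\Delta^2$. Altogether,

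$$\Psi_r(f)=M\delta+O(\Delta^{6/5}).$$

Since $|\langle\delta,e_i\rangle|=\|\delta\|^2/2$, small constants $\eta,c_0$ give $\|(I-\eta M)\delta\|\le(1-3c_0)\Delta+\Delta^2$. The update $\tilde f$ is therefore within $(1-2c_0)\Delta+O(\Delta^{6/5})$ of $e_i$. Finally,

$$\big\|\tilde f/\|\tilde f\|-e_i\big\|^2\le\|\tilde f-e_i\|^2/\|\tilde f\|,$$

so normalization costs a factor $1+O(\Delta)$. Choose $\Delta_0$ small. ∎

### A.3 Initialization

The radius $\Delta_0$ is independent of the dimension. This is what allows a list of polynomial size to contain a starting point for every unit.

**Lemma 6.** *Suppose that $\kappa_3,\dots,\kappa_J$ are known to within $1/d$. With probability $1-O(1/d)$, the list of Step 2 contains a vector within $\Delta_0$ of every $e_i$.*

*Proof.* **Bounds on cumulants.** By Lem. 4(a), $v$ satisfies a Poincaré inequality with constant $C$. Let $\Lambda(\theta)=\log\mathbb Ee^{\langle\theta,v\rangle}$. Let $H_j(v)$ be the $j$-th derivative of $e^{\langle\theta,v\rangle-\Lambda(\theta)}$ at $\theta=0$. For $j\ge1$ and a symmetric tensor $X$,

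$$\mathbb EH_j=0,\qquad\nabla_v\langle H_j,X\rangle=j\,X(H_{j-1},\cdot).$$

Induction with the Poincaré inequality gives $\|\langle H_j,X\rangle\|\le C_j|X|$.

Differentiating $\mathbb E[v\,e^{\langle\theta,v\rangle-\Lambda}]=\nabla\Lambda$ gives $\kappa_{j+1}=\mathbb E[v\otimes H_j]$. So $\kappa_{j+1}$, as an $m\times m^j$ matrix, has operator norm at most $C_j$. Next, differentiate

$$\mathbb E[v\otimes v\;e^{\langle\theta,v\rangle-\Lambda}]=\nabla^2\Lambda+\nabla\Lambda\otimes\nabla\Lambda.$$

This expresses $\mathbb E[v\otimes v\otimes H_j]-\kappa_{j+2}$ as a sum of at most $2^j$ Kronecker products of the matrices just bounded, with permuted columns. The Poincaré inequality also gives $\operatorname{Var}(v^\top Bv)\le C|B|^2$. It follows that $\kappa_{j+2}$, as an $m^2\times m^j$ matrix, has operator norm at most $C_j$.

For constant $J$, these two bounds control the two sums in (T3). Thus $\mathbb E\|T(\omega)\|_{\rm op}\le C\sqrt{\log d}$ for a standard Gaussian $\omega$ on any subspace. They also give $|T(w)|\le C$ for unit $w$. Both statements remain true for the estimated tensors, which we now use to define $T$.

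**A polynomial that detects the jump.** For small $r$, the function $F(t)=r^{-1/2}\psi(t/r)$ has $\|F(e_i)\|\le C$ and, by (3), $\mathbb EF'(e_i)\ge cr^{-1/2}$. By (T1), $\mathbb Ee^{c|e_i|}\le C$. Fix $r$ small, approximate $F'$ using (T4), integrate and rescale. We obtain a polynomial $P$, depending only on $a,K,\rho$, with

$$\|P(e_i)\|\le1,\qquad\mathbb EP'(e_i)\ge8/\Delta_0.$$

Take $J=\max(4,1+\deg P)$. Write $e_i=\mathbb Ee_i+\langle w,v\rangle$, where $0<|w|\le1$. Expanding the identity for $\nabla\Lambda$ at $\theta=tw$ in powers of $t$ gives, for every $w'$,

$$\mathbb E[\langle w',v\rangle P(e_i)]=\langle w',w\rangle\,\mathbb EP'(e_i)+\sum_{j=3}^{J}\frac{\kappa_j(w',w,\dots,w)}{(j-1)!}\,\mathbb EP^{(j-1)}(e_i).\tag{4}$$

**A successful guess.** Put $\bar w=w/|w|$ and $\omega=\alpha\bar w+\omega^\perp$. For a small constant $\epsilon$, take $\lambda=C\sqrt{\log d}/\epsilon$. The events $\alpha\in[\lambda,2\lambda]$ and $\|T(\omega^\perp)\|_{\rm op}\le\epsilon\lambda$ are independent, and occur together with probability at least $d^{-C}$. Suppose that they occur.

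By Weyl's inequality and $|T(\bar w)|\le C$, we have $\dim V\le C/\epsilon^2$. Also $|T(\bar w)w'|\le3\epsilon|w'|$ for every $w'\perp V$. Substituting $w'=w-\Pi_Vw$ in (4) yields

$$(8/\Delta_0)\,|w'|^2\le|w'|+C(\epsilon+1/d)\,|w'|.$$

The last $C$ depends on $P$ but not on $\epsilon$. For small $\epsilon$, we get $|w'|\le\Delta_0/4$. So $e_i$ is within $\Delta_0/2$ of the unit sphere of $\mathbb R\oplus V$, and within $\Delta_0$ of the net. The net has constant size, and $d^C$ repetitions succeed for all $i$. ∎

### A.4 Excluding Spurious Jumps

An *activation cell* is the open polyhedron of latent points with a given pattern of nonzero signs in layers $1,\dots,l$. Almost surely, $D_Z$-almost every point lies in a cell. Gradients in this subsection are taken with respect to $z$.

**Lemma 7.** *Let $f,f'$ be affine combinations of the latent coordinates, pre-activations and activations. For $r,\theta>0$,*

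$$\int_{|f|\le r,\ |\nabla f|\ge\theta}(p+|\nabla p|)\le\frac{d^Cr}{\theta},\qquad\mathbb P\big(|f|\le r,\ |f'|\le r,\ |\nabla f\wedge\nabla f'|\ge\theta\big)\le\frac{d^Cr^2}{\theta}.$$

*Proof.* Each line or two-dimensional plane splits into at most $(Kd+1)^{2k}$ convex pieces on which the network is affine.

In the first event, some $|\partial_jf|$ is at least $\theta/d$. On a line in direction $j$, that part of the event has length at most $2rd/\theta$ per piece. On almost every such line, $\sup p\le\int|\partial_jp|$ and $\sup|\partial_ip|\le\int|\partial_j\partial_ip|$. Integrate over the lines and sum over $j$.

In the second event, some $2\times2$ minor of $(\nabla f,\nabla f')$, say in coordinates $i,j$, has absolute value at least $\theta/d$. On a plane in those directions, the area per piece is at most $4r^2d/\theta$. On almost every such plane, $\sup p\le\iint|\partial_i\partial_jp|$. Integrate and sum again. ∎

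The next lemma shows that the level sets of an affine function of $s$ are rarely tangent to a kink. It is uniform over all such functions, including those chosen after seeing the weights.

**Lemma 8.** *There is $\theta=d^{-C}$ such that, with probability $1-O(1/d)$, the following holds. Let $u'$ be any pre-activation in layers $1,\dots,l$. Let $w\in\mathbb R^m$ be any unit vector, subject to $w_i=0$ if $u'=u_i$ belongs to layer $l$. Then*

$$\mathbb P_z\big(\operatorname{dist}(\nabla\langle w,s\rangle,\ \mathbb R\nabla u')\le\theta\big)\le e^{-d^{1/4}}.$$

*Proof.* Fix $u'$. If it belongs to layer $l$, condition on its row and delete that row from $W=W_l$. Call $w$ *bad at $z$* if the displayed event occurs. Draw independent $z_1,\dots,z_q\sim D_Z$, where $q$ is a large constant. We show that, over both the weights and these points,

$$\mathbb P(\text{some }w\text{ is bad at all of }z_1,\dots,z_q)\le e^{-cd^{2/5}}.\tag{5}$$

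The left side is at least $\mathbb E_W\sup_w\mathbb P_z(w\text{ is bad})^q$. The lemma then follows from Markov's inequality and a union bound over $u'$.

**The activation patterns are diverse.** Write $x_\alpha=x(z_\alpha)$. By Lem. 1 and (T1), outside an event of the size allowed in (5),

$$c\sqrt d\le|x_\alpha|\le C\sqrt d,\qquad|\langle x_\alpha,x_\beta\rangle|\le d^{9/10}\quad(\alpha\ne\beta).$$

The *pattern* of unit $i$ is $(\sigma'(u_i(z_\alpha)))_\alpha\in\{a,1\}^q$. Let $N=\lceil4K\rceil$ and $\epsilon'=2^{-N-1}$. We have $\sum_i\bar u_i(z_\alpha)^2\le Cd$ for each $\alpha$. So all but $\epsilon'd/2$ units satisfy $|\bar u_i(z_\alpha)|\le C$ for at least $q/2$ indices, with $C$ independent of $q$.

For such a unit, the Gaussian vector $(u_i(z_\alpha))_\alpha$ has variances in $[c,C]$ and covariances $o(1)$. Each pattern therefore has probability at most $(1-c)^{q/2}+o(1)$, which is below $\epsilon'/(4K)$ for large $q$. By Hoeffding's inequality, with probability $1-e^{-cd}$, no pattern is shared by more than $\epsilon'd$ units.

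**The remaining randomness.** Condition on $Wx_1,\dots,Wx_q$. This fixes the matrices $S_\alpha=\operatorname{diag}\sigma'(u(z_\alpha))$, and does not change the law of $W$ on $X=\{x_1,\dots,x_q\}^\perp$. Let $\mathcal J_\alpha$ be the Jacobian of $s^{l-1}$ at $z_\alpha$. Its least singular value is at least $d^{-C}$, and $\nabla\langle w,s\rangle(z_\alpha)=\mathcal J_\alpha^\top W^\top S_\alpha w$. The space

$$V_\alpha=X\cap\mathcal J_\alpha\big(\nabla u'(z_\alpha)^\perp\big)$$

has dimension at least $d-q-1\ge3d/4$. If $w$ is bad at $z_\alpha$, then

$$|\Pi_{V_\alpha}W^\top S_\alpha w|\le d^C\theta.\tag{6}$$

We exclude (6) by two net arguments, on the event $\|W\|_{\rm op}\le C$.

First suppose that more than $d/2$ coordinates satisfy $|w_i|\ge\sqrt\theta$. These coordinates carry more than $2^N$ distinct patterns. A subspace of dimension $N$ contains at most $2^N$ points of $\{a,1\}^q$, so their pattern matrix has an invertible $N\times N$ submatrix. There are only finitely many possible submatrices. Hence, for some $N$ indices $\alpha$, the matrix with columns $S_\alpha w$ has least singular value at least $c\sqrt\theta$.

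For these indices, the vectors in (6) form a Gaussian vector of dimension at least $3Kd$, with covariance at least $(c\theta/d)I$. Thus (6) has probability at most $(d^C\sqrt\theta)^{3Kd}$. The set of such $w$ contains a $\theta$-net of size at most $(3/\theta)^{Kd}$.

The remaining unit vectors are nearly supported on $d/2$ coordinates. They have a $C\sqrt{d\theta}$-net of unit vectors of size at most $C^d\theta^{-d/4}$. For a point of this net, (6) with $\alpha=1$ becomes a bound of $d^C\sqrt\theta$. Since $|S_1w|\ge a$, that bound has probability at most $(d^C\sqrt\theta)^{3d/4}$.

Both union bounds are at most $e^{-d}$ when $\theta$ is a sufficiently small inverse power of $d$. This proves (5). ∎

By (3), there is $c_1>0$ with $\Theta_r(e_i)\ge4c_1$ for all $i$ and all $r\le c$. Directly from the definition,

$$\Theta_r(-f)=-\Theta_r(f),\qquad|\Theta_r(f)-\Theta_r(f')|\le2r^{-2}\|f-f'\|.\tag{7}$$

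**Lemma 9.** *Suppose that Lems. 1, 4 and 8 hold at every layer. There is $r_0=d^{-C}$ such that every unit $f\in\mathcal L$ with $\Theta_r(f)\ge c_1$ for both $r=r_0$ and $r=d^{-1/4}$ is within $1/d$ of some $e_i$. No unit affine function of $z$ has $\Theta_{r_0}(f)\ge c_1$.*

*Proof.* By (7), a function within $1/d$ of $-e_i$ fails the test at $r=d^{-1/4}$. So assume that $f=b+\langle w,s\rangle$ is more than $1/d$ from every $\pm e_i$. We bound $\Theta_r(f)$ for a small inverse power $r$ of $d$.

Call a set *negligible* if its probability is at most $d^Ce^{-d^{1/4}}$. We have $|w|\le C$, and $|s|\le d^2$ outside a negligible set. If $|w|<d^{-3}$, then $|f|\ge1/2$ outside that set and the test fails. So let $|w|\ge d^{-3}$, and put $\theta_1=d^{-4}\theta$.

Let $w_{-i}$ be $w$ with coordinate $i$ set to zero. Outside a negligible set, Lem. 8 gives the following bounds.

- Every pre-activation $u'$ has $|\nabla u'|\ge\theta$. Apply the lemma in its own layer, to the corresponding coordinate vector.
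- If $u'$ lies in an earlier layer, or $u'=u_i$ with $|w_{-i}|\ge d^{-4}$, then $\operatorname{dist}(\nabla f,\mathbb R\nabla u')\ge\theta_1$. In the second case we use that $\nabla s_i$ is parallel to $\nabla u_i$.
- $|\nabla f|\ge\theta_1$, since some $i$ has $|w_{-i}|\ge d^{-4}$.

If instead $|w_{-i}|<d^{-4}$, then $|f-b-w_is_i|\le d^{-2}$ outside a negligible set, and the same bound holds in $L^2$. Our assumption on $f$ then forces $|b|>2d^{-2}$. Outside that set, $|f|\le2r$ and $|u_i|\le Cr/\theta_1$ cannot both hold when $r$ is small.

Let $\mathcal F$ be the set of points outside these negligible sets at which $-2r\le f\le0$ and every pre-activation has absolute value above $Cr/\theta_1$. By the second bound of Lem. 7, the rest of $\{-2r\le f\le0\}$ has probability at most $d^Cr^2$, up to a negligible set.

For $z\in\mathcal F$ and $0\le t\le2r$, define

$$\tau_t(z)=z+t\,\nabla f(z)/|\nabla f(z)|^2.$$

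The pre-activations are $C$-Lipschitz, so this point stays in the cell of $z$. On each cell, $\tau_t$ is a translation. It is therefore injective on $\mathcal F$, preserves Lebesgue measure, and satisfies $f(\tau_tz)=f(z)+t$. Changing variables gives

$$\int_{\mathcal F}\phi_r(f+r)\,p\le\mathbb E\phi_r(f-r)+\frac1{r\theta_1}\int_0^{2r}\!\int_{\tau_t\mathcal F}|\nabla p|\,dz\,dt.$$

The last term is at most $d^Cr$, by the first bound of Lem. 7. Consequently,

$$\Theta_r(f)\le d^Cr+d^Ce^{-d^{1/4}}/r,$$

which is below $c_1$ for a suitable $r_0=d^{-C}$.

For an affine function of $z$, use the same argument with $s=z-\mathbb Ez$. There are no kinks, and $\nabla f=w$. ∎

### A.5 Proof of Thm. 2

Assume that Lems. 1, 4 and 8 hold at all layers. This has probability $1-O(1/d)$. Lem. 7 and Chebyshev's inequality also give $\operatorname{Cov}(z)\succeq d^{-C}I$.

Call a quantity *small* if it is at most $(d\log n)^C/\sqrt n$. We enlarge this exponent only boundedly many times. By choosing the exponent in $n\ge d^C$ last, we make all small quantities less than any inverse power of $d$ used below.

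**Sampling errors.** Let $v$ be isotropic coordinates for any $s^l$, $0\le l\le k$. With probability $1-O(1/n)$, the unperturbed samples satisfy $|v|\le(d\log n)^C$, and their empirical averages of

$$v^{\otimes j}\ \ (j\le J),\qquad\psi(f/r)\,(1,v),\qquad r\phi_r(f)$$

have small errors, uniformly over $\|f\|\le2$ and $1/n\le r\le4$. To see this, truncate at $|v|=(d\log n)^C$ using (T1). The truncated functions are bounded by $(d\log n)^C$ and are $n^C$-Lipschitz in $(f,r)$. Apply Hoeffding's inequality on a net of size $n^{Cd}$. Any two choices of $v$ differ by an orthogonal map, so this event covers all choices.

We prove the following invariant by descending induction on $l$. Each round starts with data within a small distance of the values of an injective affine image $u$ of $s^l$. The mean $\mu$ of $u$ has norm at most $d^C$, and the nonzero eigenvalues of its covariance $\Sigma$ lie in $[d^{-C},d^C]$. This holds for $l=k$ by Def. 3.

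**Whitening.** The empirical mean and covariance have small errors. By Weyl's inequality, Step 1 keeps exactly $d_l$ directions. If $B$ is its whitening matrix, then $B\Sigma B^\top-I$ is small. Put

$$v=(B\Sigma B^\top)^{-1/2}B(u-\mu),\qquad\text{so that}\qquad u=\mu+\Sigma B^\top(B\Sigma B^\top)^{-1/2}v.$$

This $v$ is exactly isotropic. The two displayed affine maps differ by small amounts from the computed map and its pseudoinverse. Let $\varepsilon$ be a small quantity that bounds both the sampling errors and the distance of each whitened data point from its value of $v$.

**Refinement errors.** Suppose that $f$ is a unit vector with $\|f-e_i\|\le\Delta$, where $\varepsilon\le\Delta\le\Delta_0$, and let $r=\Delta^{2/5}$. Displacing $v$ by $\varepsilon$ changes $\psi(f/r)$ by at most $C(\varepsilon/r)\,1_{|f|\le2r}$. Moreover,

$$\mathbb P(|f|\le4r)\le\mathbb P(|e_i|\le5r)+\Delta^2/r^2\le Cr.$$

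Comparison with $4r\phi_{4r}(f)$ shows that at most a fraction $Cr$ of the samples have $|f|\le2r$. The computed $\Psi_r(f)$ thus has error at most $(d\log n)^C\varepsilon$, with no factor $1/r$. So Lem. 5 applies until $\Delta$ reaches $(d\log n)^C\varepsilon$, which takes $O(\log n)$ iterations.

**The rest of the round.** The estimated cumulants have small errors. So do the two test statistics, since their scales are inverse powers of $d$. If $l=0$, Lem. 9 shows that nothing survives, and the algorithm stops.

Let $l\ge1$. By Lems. 6 and 5, for each $i$ some candidate is refined to within $r_0^3$ of $e_i$. It passes the test by (7). Conversely, Lem. 9 places every survivor within $1/d$ of some $e_i$, and Step 4 brings it within a small distance of that $e_i$. Distinct $e_i$ are $c$-separated by Lem. 4(a), so exactly one survivor is kept for each unit.

Up to a permutation, we have estimated the affine map $v\mapsto(e_i)_i$ with small error. Its linear part has singular values in $[c,C]$, so its inverse is estimated with small error too. Finally, $\sigma^{-1}(e_i)=u^l_i/\|s_i^l\|$. These functions form an injective affine image of $s^{l-1}$ with the required bounds. This proves the invariant for $l-1$.

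**Conclusion.** The algorithm peels exactly $k$ layers. The exact maps described above compose to send $g(z)$ to the final $v$, and their inverses send $v$ back to $g(z)$. There are boundedly many of them. Each affine map among them has coefficients at most $d^C$ and is estimated with small error. Replacing them one at a time by their estimates gives the stated error and Lipschitz bounds.

Each round computes tensors of constant order and performs $O(\log n)$ passes over the data for each of $d^C$ candidates. This gives the running time. ∎

### A.6 Proof of Thm. 1

Apply Thm. 2 to both domains. The resulting vectors $v_A,v_B$ are isotropic affine images of the same latent variable, so $v_B=Ov_A$ for an orthogonal matrix $O$. This matrix carries the ordered, oriented eigenbasis of Def. 2 for $v_A$ to the one for $v_B$.

The encoded samples estimate third and fourth moments with small error. By the Davis–Kahan inequality, each eigenvector is estimated up to sign with error $(d\log n)^C/(\gamma\sqrt n)$. For $n\ge(d/\gamma)^C$, the resulting error in its third moment is below $\gamma$, so all orientations are correct. Hence $\|\hat O-O\|_{\rm op}\le(d\log n)^C/(\gamma\sqrt n)$. By Thm. 2 and the Lipschitz bound on $\mathrm{Dec}_B$,

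$$|h(g_A(z))-g_B(z)|\le\frac{(d\log n)^C}{\gamma\sqrt n}\,(1+|v_A|).$$

Square this inequality and use $\mathbb E|v_A|^2=d$. ∎

### A.7 Proof of Thm. 3

For a tuple $A=(A_1,\dots,A_k)$, let $N_A(v)$ be the number of hidden units that are negative when the output equals $v$. It does not depend on $A_0$. If $D_A$ has density $p$, then $y\circ D_A$ has density proportional to $p(y^{-1}(v))\,a^{-N_A(v)}$.

Let $A'$ be the tuple of $h$. If $h\circ D_A=y\circ D_A$, then $N_A-N_{A'}$ agrees almost everywhere with a continuous function. Being integer valued, it is almost everywhere constant. We call such tuples *linked*. This relation does not involve $D_A$.

Call two tuples *equivalent* if they differ by permutations and positive rescalings of the hidden units. Equivalent tuples have the same function $N_A$. The equivalence classes of tuples of length $j$ have dimension $jd$.

A *wall* of $A$ is an oriented hyperplane across almost every point of which $N_A$ drops by one. Call $A$ *regular* if, for every $l\le k$, the walls of $(A_1,\dots,A_l)$ are exactly the images under $A_l$ of the $d$ oriented coordinate hyperplanes.

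Linked regular tuples of equal length are equivalent. Indeed, their walls determine the last map up to permutation and positive scaling. After removing the last layer and its contribution to $N_A$, the shorter tuples are again linked, and we can use induction.

**Almost every tuple is regular.** In terms of the pre-activation $u$ of layer $l$, the count for $(A_1,\dots,A_l)$ is

$$\#\{i:u_i<0\}+N_{(A_1,\dots,A_{l-1})}(u).$$

For $l=1$ the second term vanishes and the claim is clear. Otherwise, it is locally constant off a finite family of hyperplanes $A_{l-1}\mathcal F$, where $\mathcal F$ depends only on $A_1,\dots,A_{l-2}$. For almost every $A_{l-1}$, each of these hyperplanes has all $d+1$ coefficients nonzero, and no two have a nonempty intersection contained in $\{u_1=0\}$. The coordinate hyperplanes are then walls.

Suppose that $H$ is another wall, written in the coordinates $s=\sigma(u)$. Then $\sigma^{-1}(H)$ is covered by $A_{l-1}\mathcal F$, so all coefficients of $H$ are nonzero. Thus $H$ contains a point with $s_1=0$ and no other zero coordinate. Near its preimage, $\sigma^{-1}(H)$ consists of pieces of two distinct hyperplanes whose intersection lies in $\{u_1=0\}$. This is a contradiction.

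**Excluding all other competitors.** Linkage and regularity are semialgebraic conditions, by the Tarski–Seidenberg theorem and the fact that a semialgebraic set has full measure exactly when it is dense. We may therefore count dimensions by fibers (Bochnak et al., 1998).

Let $\mathcal S$ be the set of all tuples of a given length $j<k$, or the set of irregular tuples of length $j=k$. In both cases, $\mathcal S$ is a union of equivalence classes and $\dim\mathcal S-jd<kd^2$.

Consider the linked pairs $(A,A')$ with $A$ regular of length $k$ and $A'\in\mathcal S$. The fiber over $A'$ lies in one equivalence class, so it has dimension at most $kd$. A nonempty fiber over $A$ has dimension at least $jd$. The tuples $A$ that occur therefore form a set of dimension at most

$$\dim\mathcal S+kd-jd<k(d^2+d),$$

which is a null set.

So, for almost every $A$, each linked tuple of length at most $k$ is regular of length $k$, and hence equivalent to $A$. It follows that $h=y\circ L$ with $L$ affine. Since $y$ is invertible, $L$ preserves $D_A$. ∎
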